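# Noise-induced selection in symmetric non-negative matrix factorization under the stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population matrix of a stochastic block model can have a continuum of symmetric non-negative matrix factorizations (SNMF), some of which label the nodes incorrectly. We ask which of them is estimated by the SNMF of the observed adjacency or normalized Laplacian matrix. Below an explicit threshold $\log N/\Lambda^*$ on the degree, a vanishing fraction of atypical nodes selects the factorizations that maximize a Poisson large deviation rate. Above the threshold, SNMF is exactly a rotation of the spectral embedding and the ambiguity returns. With two communities the selected factorization always labels the nodes correctly. Hence SNMF can be consistent on sparse graphs and fail on denser graphs from the same model, and we locate the transition. With $K$ equal communities the noise selects the symmetric square root of the connectivity matrix, and SNMF attains the minimax mis-clustering exponent. With three unequal communities every global minimizer can fail, although a correct population factorization exists.

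**Keywords:** Community detection, identifiability, large deviations, non-negative matrix factorization, stochastic block model.

## 1. Introduction

Dividing the nodes of a network into communities is a basic task in the analysis of relational data. Methods for it are usually assessed under the stochastic block model (SBM) and its degree corrected version (DCSBM) [9]. For these models the exact recovery threshold [2] and, in the homogeneous case, the minimax error exponent [19] are known. The theory of spectral clustering has progressed from consistency [14] to sharp exponents [1, 18].

Non-negative matrix factorization is a popular alternative. Its symmetric form, SNMF, approximates the adjacency or Laplacian matrix by $HH^T$ with $H\ge0$, and assigns each node to the column holding the largest entry of its row [6, 10, 17]. Paul and Chen [13] proved consistency for an orthogonal tri-factorization, which is developed further in [5]. They also found that SNMF performs well on sparse graphs and observed that its exact factorization is determined only up to an orthogonal matrix. They left its consistency open.

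The usual response to non-uniqueness is to find conditions that exclude it [7, 8, 11]. Laurberg et al. [11] show that a unique factorization is stable under noise. Mao, Sarkar and Chakrabarti [12] prove that the population SNMF of a mixed membership model with pure nodes is unique when the connectivity matrix is diagonal, and estimate it by a separate geometric algorithm. These results do not cover a connectivity matrix with a strictly positive factor. This case includes the standard assortative planted partition model, where a continuum of factors fits the population matrix perfectly.

In this paper we ask: *when the population factorization is not unique, which one does the sample SNMF estimate?* To our knowledge this question has not been considered. We answer it through an explicit rate function on the set of population factors, and use the answer to decide when the largest-entry rule is consistent. The mechanism resembles "order by disorder" in statistical physics [16], where fluctuations choose among degenerate ground states. The main tool is a row-wise approximation for stationary points of the constrained problem. It adapts the leave-one-out method of Abbe et al. [1] and the truncation idea of Zhang [18], both developed for eigenvectors.

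Section 2 sets up the method and the model. Section 3 relates SNMF to the spectral embedding and introduces the rate function. Section 4 contains the main results, Section 5 evaluates the thresholds in two examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Method and model

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes, with degrees $d_i$. Put $D=\mathrm{diag}(d_i)$ and $L=D^{-1/2}AD^{-1/2}$. For a matrix $M$, we write $M_i$ for its $i$th row as a column vector and $M_\pm=\max(\pm M,0)$. Inequalities are entrywise. The Frobenius, spectral and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|$. Positive constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

An SNMF of order $K$ of a symmetric matrix $T$ is any global minimizer

$$\hat H\in\operatorname*{arg\,min}_{H\in\mathbb R_+^{N\times K}}\|T-HH^T\|_F^2. \tag{2.1}$$

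A matrix $H$ assigns node $i$ to $\arg\max_jH_{ij}$, with ties broken arbitrarily. The mis-clustering rate $r(H)$ is the fraction of wrong labels, minimized over permutations of the labels.

### 2.1 The block model

Fix $K\ge2$ and a $K\times K$ matrix $B$. Let $z_i$ be the community of node $i$, let $Z\in\{0,1\}^{N\times K}$ be the membership matrix, and let $\Theta=\mathrm{diag}(\theta_i)$. For $i<j$ the $A_{ij}$ are independent Bernoulli variables with means $\mathcal A_{ij}$, where

$$\mathcal A=\frac dN\,\Theta ZBZ^T\Theta .$$

The parameter $d=d_N$ is the scale of the degrees. We assume the following throughout.

**(a)** $B=WW^T$ for some invertible $K\times K$ matrix $W>0$.

**(b)** $1\le\theta_i\le C$ and $N^{-1}\sum_{i:z_i=k}\theta_i\to\pi_k>0$. For every $k$ and $\epsilon>0$, $\liminf N^{-1}\#\{i:z_i=k,\ \theta_i\le1+\epsilon\}>0$.

**(c)** The limit $\tau=\lim(\log N)/d\in[0,\infty]$ exists. With $m_k=\sum_l\pi_lB_{kl}$, one of two settings holds:

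- **(A)** $T=A/d$, $\Theta=I$, and $d/\sqrt{\log N/\log\log N}\to\infty$;
- **(L)** $T=L$ and $\tau<\min_km_k$.

Condition (b) normalizes the smallest degree parameter in each community to one. Under the SBM, $\Theta=I$ and the $\pi_k$ are the community proportions. Larger $\tau$ means a sparser graph. Setting (L) places the graph above the threshold for isolated nodes.

### 2.2 Non-uniqueness

Let $\Pi=\mathrm{diag}(\pi_k)$. Let $\Sigma=I$ in setting (A) and $\Sigma=\mathrm{diag}(1/m_k)$ in setting (L). Define the compact sets

$$\mathcal F=\{W\in\mathbb R^{K\times K}:WW^T=B\},\qquad \mathcal W=\{W\in\mathcal F:W\ge0\},$$

and put

$$\bar H(W)=N^{-1/2}\,\Theta^{1/2}Z\Sigma^{1/2}W .$$

The matrix $\mathcal T=\bar H(W)\bar H(W)^T$ is the same for all $W\in\mathcal F$ and is the population version of $T$. Its exact SNMFs are the matrices $\bar H(W)$ with $W\in\mathcal W$. By (a) there is a continuum of them, because a small rotation of a positive factor is positive.

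Call $W$ *separating* if each row has a unique largest entry and these entries lie in different columns. A separating factor labels all nodes correctly, whereas other members of $\mathcal W$ may merge communities. The population objective is zero at all of them, so uniform convergence of the objective cannot decide consistency.

By Markov's inequality, for $\gamma>0$,

$$\frac1N\#\big\{i:\sqrt N\|H_i-\bar H(W)_i\|\ge\gamma\big\}\le\gamma^{-2}\|H-\bar H(W)\|_F^2. \tag{2.2}$$

Thus if $\|H-\bar H(W)\|_F\to0$, every strict inequality within a row of $W$ is inherited by all but $o(N)$ of the corresponding rows of $H$.

## 3. Motivation and connection with spectral clustering

### 3.1 SNMF and rotations of the spectral embedding

Let $X\in\mathbb R^{N\times K}$ be such that $XX^T$ is the part of the eigendecomposition of $T$ belonging to its $K$ largest eigenvalues. As $W$ ranges over $\mathcal F$, the matrices $X(W)=XB^{-1/2}W$ range over all rotations and reflections of $X$. Define the excess loss and the negative mass by

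$$g(H)=\|T-HH^T\|_F^2-\|T-XX^T\|_F^2,\qquad \nu(W)=\|X(W)_-\|_F^2 .$$

Let $W_H$ minimize $\|H-X(W)\|_F$ over $\mathcal F$.

**Lemma 1.** *There is a deterministic sequence $\eta\to0$ such that w.h.p. $X$ exists and can be chosen so that, for all $W\in\mathcal F$ and $H\ge0$,*

$$\|X(W)-\bar H(W)\|_F\le C\eta,\qquad g(X(W)_+)\le C\nu(W),$$

$$g(H)\ge c\|H-X(W_H)\|_F^2\ge c\,\nu(W_H).$$

We use this choice of $X$ from now on. Rotating the embedding towards the orthant is the basis of the algorithm of Huang et al. [8]. Lemma 1 shows that SNMF itself minimizes $\nu$ up to a constant factor. The constant will not matter, since $\nu$ varies on an exponential scale.

### 3.2 Motivation through connection profiles

The *profile* of node $i$ is the vector $x_i\in\mathbb R_+^K$ with entries

$$x_{il}=\frac1{d\theta_i\pi_l}\sum_{j:z_j=l}A_{ij}.$$

A typical node of community $k$ has a profile close to $B_k$. As in the analysis of degree profiles in [2], deviations are governed by the Poisson rate

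$$I_k(x)=\sum_l\pi_l\Big(x_l\log\frac{x_l}{B_{kl}}-x_l+B_{kl}\Big),\qquad x\ge0 .$$

We will show that $X(W)_i$ is approximately a positive multiple of $W^{-1}x_i$. The row therefore has a negative entry roughly when $x_i$ leaves the cone generated by the columns of $W$. This is the cone in the geometric picture of Donoho and Stodden [7]. We define the *exit rate* of $W$ as $\Lambda(W)=\min_j\Lambda_j(W)$, where

$$\Lambda_j(W)=\min_k\psi_k(W^{-T}e_j),\qquad \psi_k(v)=\min\{I_k(x):x\ge0,\ v^Tx\le0\}.$$

Let $\Lambda^*=\max_{\mathcal F}\Lambda$. These quantities depend only on $B$ and $\pi$, and they are the same for $A$ and $L$. Write KL for the Kullback–Leibler divergence.

**Lemma 2.**

*(i) $\Lambda$ is continuous on $\mathcal F$, and $\Lambda(W)>0$ if and only if $W>0$.*

*(ii) If $J>\Lambda(W)$, there are $k,j$ and $x>0$ with $I_k(x)<J$ and $(W^{-1}x)_j<0$.*

*(iii) If $v$ has a negative entry and $x\ge0$ is non-zero, then*

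$$\psi_k(v)=\max_{t\ge0}\sum_l\pi_lB_{kl}\big(1-e^{-tv_l/\pi_l}\big), \tag{3.1}$$

$$\min_{t\ge0}I_k(tx)=m_k\Big[1-\exp\Big\{-\mathrm{KL}\Big(\frac{\Pi x}{\mathbf 1^T\Pi x}\,\Big\|\,\frac{\Pi B_k}{m_k}\Big)\Big\}\Big]. \tag{3.2}$$

## 4. Consistency of SNMF for community detection

### 4.1 Uniform approximation of the rows

We first count atypical profiles.

**Lemma 3.**

*(i) If $F\subset\mathbb R^K_+$ is closed and $J<\inf_FI_k$, then w.h.p.*

$$\sum_{i:z_i=k}(1+\|x_i\|)^2\,1\{x_i\in F\}\le Ne^{-dJ}.$$

*(ii) If $x>0$, $I_k(x)<J<\tau$, and $U$ is a neighborhood of $x$, then w.h.p. at least $Ne^{-dJ}$ nodes have $x_i\in U$.*

The nodes that matter are exponentially rare, so the row approximation must fail on an even rarer set. Let $\mathcal C$ be $\mathbb R^K$ or $\mathbb R_+^K$, and let $\Gamma=HH^TH-TH$, which is a quarter of the gradient of $g$. Call $H$ *$\mathcal C$-stationary* if its rows lie in $\mathcal C$ and $\Gamma_i^T(h-H_i)\ge0$ for all $i$ and $h\in\mathcal C$. Each $X(W)$ is $\mathbb R^K$-stationary, and each $\hat H$ is $\mathbb R_+^K$-stationary.

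Put $s_i=1$ in setting (A) and $s_i=d/d_i$ in setting (L), and let $\alpha_i=\theta_i\sqrt{s_i/N}$. With $G_W=W^T\Sigma\Pi W$, define

$$p_W(x)=\operatorname*{arg\,min}_{h\in\mathcal C}\,(h-W^{-1}x)^TG_W(h-W^{-1}x),\qquad q_W(x)=G_W\big(p_W(x)-W^{-1}x\big),$$

$$\rho_i=\|H_i/\alpha_i-p_W(x_i)\|+\|\Gamma_i/\alpha_i-q_W(x_i)\| .$$

**Lemma 4.** *Fix $\epsilon,R>0$ and a deterministic sequence $\eta'\to0$. W.h.p.,*

$$\sum_i(\rho_i-\epsilon)_+^2\le Ne^{-Rd}$$

*simultaneously for all $W\in\mathcal F$ with rows in $\mathcal C$ and all $\mathcal C$-stationary $H$ with $\|H-\bar H(W)\|_F\le\eta'$.*

These two lemmas determine the negative mass.

**Lemma 5.**

*(i) Fix $W\in\mathcal F$ and $0<J<\Lambda(W)$. Then w.h.p. $\nu(W)\le e^{-dJ}$. If $\Lambda(W)>\tau$, then w.h.p. $\nu(W)=0$.*

*(ii) Fix $0\le J<J'<\tau$. Then w.h.p. $\nu(W)\ge e^{-dJ'}$ for all $W\in\mathcal F$ with $\Lambda(W)\le J$.*

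### 4.2 Characterizing the limit

Our main result identifies the population factors that the sample retains. Let

$$\mathcal W_\tau=\{W\in\mathcal W:\Lambda(W)\ge\min(\tau,\Lambda^*)\}.$$

**Theorem 1.** *Assume (a)–(c).*

*(i) With the supremum taken over all global minimizers in (2.1),*

$$\sup_{\hat H}\ \min_{W\in\mathcal W_\tau}\|\hat H-\bar H(W)\|_F\overset p\to0 .$$

*In particular, if $\tau\ge\Lambda^*$, only maximizers of $\Lambda$ occur in the limit.*

*(ii) If $\tau<\Lambda^*$, then w.h.p. every minimizer satisfies $\hat H\hat H^T=XX^T$. For each fixed $W$ with $\Lambda(W)>\tau$, w.h.p. $X(W)$ is a global minimizer.*

*(iii) If $\tau>\Lambda^*$, then $-d^{-1}\log g(\hat H)\overset p\to\Lambda^*$.*

Thus $d=\log N/\Lambda^*$ is the sharp threshold at which the non-negativity constraint stops increasing the loss. Above it, the set of limits grows with the density. It contains every positive factor once $d/\log N\to\infty$.

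### 4.3 Two communities

For $K=2$, condition (a) says that $B$ is positive definite and $B_{12}>0$. Define $\omega\in(0^\circ,90^\circ)$ by $\cos\omega=B_{12}/\sqrt{B_{11}B_{22}}$. Up to a swap of columns, $\mathcal W$ consists of the matrices

$$W(\phi)=\begin{pmatrix}\sqrt{B_{11}}\cos\phi&\sqrt{B_{11}}\sin\phi\\ \sqrt{B_{22}}\cos(\phi+\omega)&\sqrt{B_{22}}\sin(\phi+\omega)\end{pmatrix},\qquad0\le\phi\le90^\circ-\omega .$$

This factor is separating exactly when $\phi<45^\circ<\phi+\omega$. Non-separating factors exist exactly when $B_{11}B_{22}\le2B_{12}^2$. In that case put

$$\tau_c=\max\{\Lambda(W(45^\circ)),\ \Lambda(W(45^\circ-\omega))\}.$$

**Theorem 2.** *Let $K=2$ and assume (a)–(c).*

*(i) The maximizer of $\Lambda$ is unique up to a swap of columns, and it is separating.*

*(ii) If $B_{11}B_{22}>2B_{12}^2$, then $\sup_{\hat H}r(\hat H)\overset p\to0$. Otherwise $\tau_c<\Lambda^*$, and the same conclusion holds whenever $\tau>\tau_c$.*

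*(iii) If $B_{11}B_{22}<2B_{12}^2$, then $\tau_c>0$. For $\tau<\tau_c$, w.h.p. some global minimizer puts all but $o(N)$ nodes in one cluster.*

*(iv) For any deterministic $\eta'\to0$, Theorem 1(i) and part (ii) above remain true when the supremum is taken over all $\mathbb R^2_+$-stationary points with $g(H)\le\eta'$.*

Part (i) needs no balance in community sizes or degrees. Parts (ii) and (iii) show that raising the degree past $\log N/\tau_c$ destroys consistency, even though the detection problem becomes easier.

Part (iv) covers any descent algorithm that converges to a stationary point from a start $X(W)_+$ with $W\in\mathcal W$. If $\tau\ge\Lambda^*$, the algorithm ends near the selected factor, even when its starting point merges the two communities.

### 4.4 Application to the four parameter SBM

Let $\Theta=I$, $\pi_k=1/K$ and

$$B=(a-b)I+b\mathbf 1\mathbf 1^T,\qquad a>b>0. \tag{4.1}$$

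Then $B^{1/2}$ is positive and separating. Put

$$m=\frac{a+(K-1)b}K,\qquad\lambda=\frac{a-b}{Km},\qquad I^*=\frac{(\sqrt a-\sqrt b)^2}K,$$

and let $\mathrm{kl}$ denote the divergence between Bernoulli distributions.

**Theorem 3.** *In this model, under (c), the following hold for every $K\ge2$.*

*(i) The maximizers of $\Lambda$ are exactly the column permutations of $B^{1/2}$, and*

$$\Lambda^*=m\Big[1-\exp\Big\{-\mathrm{kl}\Big(\frac{1-\sqrt\lambda}K\,\Big\|\,\frac{1-\lambda}K\Big)\Big\}\Big].$$

*(ii) If $\tau\ge\Lambda^*$, then for every $J<I^*$, w.h.p. $\sup_{\hat H}r(\hat H)\le e^{-dJ}$. If also $\tau<I^*$, then w.h.p. every minimizer labels all nodes correctly.*

*(iii) If $a<\sqrt2\,b$, there is $\tau_0>0$ such that, for $\tau<\tau_0$, w.h.p. some global minimizer puts all but $o(N)$ nodes in one cluster.*

Here $dI^*$ is the minimax exponent [19], and $\tau=I^*$ is the information-theoretic threshold for exact recovery [2]. So when $\tau\ge\Lambda^*$, plain SNMF attains the optimal exponent without a $k$-means or refinement step.

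### 4.5 Three communities of unequal sizes

Theorem 2(i) does not extend to three communities.

**Theorem 4.** *Let $K=3$, $\Theta=I$ and $\pi\ne(1/3,1/3,1/3)$, and let $B$ be as in (4.1). There is $\epsilon_0(\pi)>0$ such that, if $a/b<1+\epsilon_0$, every maximizer of $\Lambda$ has a column containing no row maximum. If moreover (c) holds with $\tau\ge\Lambda^*$, then w.h.p. every global minimizer satisfies $r(\hat H)\ge\min_k\pi_k-o(1)$.*

The correct factor $B^{1/2}$ fits the population matrix exactly in this example, but the noise rejects it. The obstacle to consistency identified in [13] was that $B$ might not be completely positive. Theorem 4 shows that complete positivity is not sufficient, even when a separating factor exists.

## 5. Numerical illustration

The following values come from the formulas above, for equal communities and $m=1$, so that $d$ is the mean degree.

For $K=2$ and $a/b=1.2$, a unique factor is selected up to $d\approx44\log N$. All minimizers remain consistent up to $d\approx390\log N$. Beyond that, some minimizer merges the communities.

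For $K=3$ and $a/b=3$, we have $\Lambda^*\approx0.0209$ and $I^*\approx0.107$. The factor $B^{1/2}$ is selected up to $d\approx48\log N$, and within this range recovery is exact from $d\approx9.3\log N$. The first simulation in [13] uses three communities, a ratio of about 3, $N=800$ and degrees from 10 to 30. These degrees are far below $48\log N\approx320$, so the good performance of SNMF reported there agrees with the asymptotic theory.

## 6. Discussions

On sparse graphs, the factor returned by SNMF is determined by the few nodes whose profiles approach the boundary of its cone. The failures in Theorems 2–4 come from the largest-entry rule. By Theorem 1, most rows of $\hat H$ still lie near $K$ distinct directions, so the community information remains in the factor.

Our analysis keeps $K$ and $B$ fixed, requires bounded degree parameters, and assumes that $B$ has a positive square factor. It does not settle the boundary case $\tau=\tau_c$ or bound the running time of any algorithm. For $K\ge3$, the description of stationary points other than global minimizers remains open.

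## 7. Appendix

We use two published results.

**Proposition 1** ([3, Corollary 3.3] for $d\le\log^2N$, and [4, Theorem 1] for larger $d$). *Suppose the edges are independent with probabilities $O(d/N)$, the maximal expected degree is of order $d$, and $d/\sqrt{\log N/\log\log N}\to\infty$. Then $\|A-\mathbb EA\|_2/d\overset p\to0$.*

**Proposition 2** ([15, Lemma 5.4]). *For $U,V\in\mathbb R^{N\times K}$, with $\sigma_K$ the $K$th singular value,*

$$\|UU^T-VV^T\|_F^2\ge2(\sqrt2-1)\,\sigma_K(V)^2\min_{O^TO=I}\|U-VO\|_F^2 .$$

We also use two elementary facts. First, $I_k$ is continuous with compact level sets. Hence $\inf_{F_\gamma}I_k\to\inf_FI_k$ whenever closed sets $F_\gamma$ decrease to $F$.

Second, let $a_1,\dots,a_N\in[0,t]$ be deterministic with mean $\bar a$. For $\beta\ge1$ and $d\ge1$,

$$\mathbb E\Big(\frac1d\sum_jA_{ij}a_j-y\Big)_+^2\le\exp\{-d(\beta y-C\bar a\beta e^{\beta t})\}. \tag{7.1}$$

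This follows from $x_+^2\le e^{\beta dx}$ and $\mathbb Ee^{\beta a_jA_{ij}}\le\exp(\mathcal A_{ij}\beta a_je^{\beta t})$. In particular, for each $R$ there is $\kappa$ such that

$$f_i:=(d_i/d-\kappa)_+\quad\text{satisfies}\quad\mathbb Ef_i^2\le e^{-3Rd}. \tag{7.2}$$

### 7.1 Proof of Lemma 1

Let $E=(A-\mathcal A)/d$, $S=\mathrm{diag}(s_i)$ and $\bar s_i=\Sigma_{z_iz_i}/\theta_i$. We claim that, for some deterministic $\eta\to0$ with $\eta\ge N^{-1/2}+\|Z^T\Theta Z/N-\Pi\|_2$, the event

$$\Omega=\big\{\|E\|_2\le\eta,\quad c\le s_i\le C\text{ for all }i,\quad\|s-\bar s\|\le C\eta\sqrt N\big\}$$

holds w.h.p. The first condition follows from Proposition 1 and $\|\mathbb EA-\mathcal A\|_2\le Cd/N$. The others are trivial in setting (A).

In setting (L), put $m_0=\min_km_k$. For small $c$, the Chernoff bound gives

$$P(d_i\le cd)\le\exp\{-d(m_0-c-c\log(m_0/c)-o(1))\}=o(1/N),$$

since $\tau<m_0$. Likewise $P(d_i\ge Cd)=o(1/N)$ for large $C$. The third condition then follows from $1/s_i=1/\bar s_i+(E\mathbf 1)_i+O(\eta)$.

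Work on $\Omega$, where also $\alpha_i\asymp N^{-1/2}$. Since $T=S^{1/2}(E+\mathcal A/d)S^{1/2}$, we have $\|T-\mathcal T\|_2\le C\eta$. The non-zero eigenvalues of $\mathcal T$ converge to those of $G_W$, which are positive. By Weyl's inequality,

$$T=XX^T+T_\perp,\qquad T_\perp X=0,\qquad\|T_\perp\|_2\le C\eta,$$

and the singular values of $X$ lie in $[c,C]$. The matrix $XX^T-\mathcal T$ has rank at most $2K$, so its Frobenius norm is at most $C\eta$. Proposition 2 lets us choose $X$ with $\|X-\bar H(B^{1/2})\|_F\le C\eta$. This proves the first bound.

For any $W\in\mathcal F$ and $\Delta=H-X(W)$,

$$g(H)=\|HH^T-XX^T\|_F^2-2\operatorname{tr}(\Delta^TT_\perp\Delta).$$

The last term is at most $C\eta\|\Delta\|_F^2$ in absolute value. For $W=W_H$, Proposition 2 gives $g(H)\ge c\|\Delta\|_F^2$, and $H\ge0$ gives $\|\Delta\|_F^2\ge\nu(W_H)$. For $H=X(W)_+$ we have $\Delta=X(W)_-$ and $\|HH^T-XX^T\|_F\le3\|X\|_F\|\Delta\|_F$, which gives the upper bound. ∎

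### 7.2 Proof of Lemma 2

Note that $W^{-1}B_k=W_k$ and $B_k>0$, and that $I_k$ vanishes only at $B_k$. Hence $\Lambda(W)=0$ exactly when some $W_{kj}\le0$. In that case a small perturbation of $B_k$ proves (ii).

If $W>0$, each row $v$ of $W^{-1}$ is orthogonal to a positive column of $W$, so it has a negative entry. There is then $x'>0$ with $v^Tx'<0$. Adding a small multiple of $x'$ to the minimizer defining $\Lambda(W)$ proves (ii).

The strict inequality in (ii) persists near $W$, so $\Lambda$ is upper semicontinuous. Compactness of the level sets of $I_k$ gives lower semicontinuity.

Equation (3.1) is Lagrange duality. Slater's condition holds, and $I_k(x)+tv^Tx$ is minimized at $x_l=B_{kl}e^{-tv_l/\pi_l}$. For (3.2), scale $x$ so that $\mathbf 1^T\Pi x=1$. Then $I_k(tx)=t\log(t/m_k)+t\,\mathrm{KL}-t+m_k$, which is minimized at $t=m_ke^{-\mathrm{KL}}$. ∎

### 7.3 Proof of Lemma 3

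(i) For $z_i=k$, the numbers of neighbors of $i$ in the $K$ communities are independent Bernoulli sums with means $(1+o(1))d\theta_i\pi_lB_{kl}$. By the Chernoff bound, a Bernoulli sum with mean $\mu$ equals $n$ with probability at most $\exp\{-n\log(n/\mu)+n-\mu\}$. Hence

$$P(x_i=x)\le e^{-d\theta_iI_k(x)+o(d)}$$

uniformly over bounded $x$. On $\{d_i\le(\kappa+1)d\}$ the profile is bounded and takes $e^{o(d)}$ values. Off this event, $(1+\|x_i\|)^2\le Cf_i^2$. Since $\theta_i\ge1$, equation (7.2) with large $R$ and Markov's inequality finish the proof.

(ii) Here $\tau>0$, so $d=O(\log N)$. Choose $\epsilon>0$ with $(1+\epsilon)I_k(x)<J$. By (b), there is a set $V$ of $\lfloor N/d^2\rfloor$ nodes of community $k$ with $\theta_i\le1+\epsilon$. Mark $i\in V$ if, for every $l$, it has exactly $\lfloor d\theta_i\pi_lx_l\rfloor$ neighbors in community $l$ outside $V$. The marks are independent.

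A Bernoulli sum with mean $\mu$ and largest parameter $p$, where $np\le\mu$, equals $n$ with probability at least $e^{-\mu/(1-p)}(\mu-np)^n/n!$. So each mark has probability at least $e^{-d(1+\epsilon)I_k(x)-o(d)}$. Since $Ne^{-dJ}\to\infty$, Chebyshev's inequality gives at least $2Ne^{-dJ}$ marks w.h.p.

The edges inside $V$ are independent of the marks, and a given node meets such an edge with probability $O(1/d)$. Thus w.h.p. at least half of the marked nodes meet none. Their profiles are $x+O(1/d)$. ∎

### 7.4 Proof of Lemma 4

We may assume $\eta\ge\eta'$ and $\epsilon\le1$. In this proof the constants $C$ depend only on the model, $N$ is large, and deterministic inequalities are asserted on $\Omega$.

*Step 1: a contraction.* For $G$ with eigenvalues in $[c,C]$, let

$$\Psi_G(y)=\operatorname*{arg\,min}_{h\in\mathcal C}\,(h^TGh-2y^Th).$$

This map is positively homogeneous, and $p_W(x)=\Psi_{G_W}(G_WW^{-1}x)$. Adding the variational inequalities for two minimizers gives

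$$\|\Psi_G(y)-\Psi_{G'}(y')\|\le C\|y-y'\|+C\|G-G'\|_2\|y'\|. \tag{7.3}$$

Given $H$ and $W$ as in the lemma, put

$$Y=\sqrt NS^{1/2}H,\qquad\bar Y=Z\Sigma W,\qquad G=H^TH,\qquad M=BZ^T\Theta Y/N .$$

Stationarity says $H_i=\Psi_G((TH)_i)$. Since $AY/d=EY+\Theta ZM$, this is the equation $Y=\Phi(Y)$, where

$$\Phi(Y)_i=s_i\Psi_G\big((EY+\Theta ZM)_i\big).$$

We have $\|Y-\bar Y\|_F\le C\eta\sqrt N$. Hence $\vartheta=(W,G,M)$ lies in the deterministic set $\mathcal P$ of triples such that $W\in\mathcal F$ has rows in $\mathcal C$, $G$ is symmetric, and

$$\|G-G_W\|_F+\|M-WG_W\|_F\le C\eta .$$

Now let $\vartheta\in\mathcal P$ be arbitrary and deterministic. By (7.3), $\Phi$ is a $C\eta$-contraction in Frobenius norm. Let $Y$ denote its unique fixed point. Since $\bar s_i\Psi_{G_W}(\theta_iG_WW_{z_i})=\bar Y_i$, we have $\|\Phi(\bar Y)-\bar Y\|_F\le C\eta\sqrt N$. Define

$$\delta_j=\|Y_j-\bar Y_j\|,\qquad u=A\delta/d,\qquad b_i=1+d_i/d+u_i .$$

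The contraction gives $\|\delta\|\le C\eta\sqrt N$, so the rows of $\mathcal AY/d$ are bounded. The fixed point equation then gives, for a constant $C_1\ge1$,

$$\frac1d\sum_jA_{ij}\|Y_j\|+\|Y_i\|+\delta_i\le C_1b_i. \tag{7.4}$$

*Step 2: leaving one node out.* Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. In setting (A) let $s^{(i)}=s$. In setting (L) let $s^{(i)}_i=\bar s_i$ and $s_j^{(i)}=d/(d_j-A_{ij})$ for $j\ne i$. On $\Omega$ we have $|s_j-s^{(i)}_j|\le CA_{ij}/d$ for $j\neq i$. So, with larger constants, $\Omega$ is contained in

$$\Omega_i=\big\{\|E^{(i)}\|_2\le\eta,\quad\max_js_j^{(i)}\le C,\quad\|s^{(i)}-\bar s\|\le C\eta\sqrt N\big\}.$$

On $\Omega_i$ define $\Phi^{(i)}$, $Y^{(i)}$ and $\delta^{(i)}$ as above, using $E^{(i)}$ and $s^{(i)}$. Off $\Omega_i$ put $\delta^{(i)}=0$. Then $\delta^{(i)}$ is independent of row $i$ of $A$, and $\|\delta^{(i)}\|\le C\eta\sqrt N$ always.

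Row $i$ of $\Phi(Y)-\Phi^{(i)}(Y)$ has norm at most $\|Y_i\|+C$. Row $j\ne i$ has norm at most $CA_{ij}\|Y_j\|/d+C|E_{ij}|\|Y_i\|$. By (7.4) and the contraction property of $\Phi^{(i)}$,

$$\|Y-Y^{(i)}\|_F\le Cb_i. \tag{7.5}$$

*Step 3: truncation.* Take $\kappa$ and $f$ from (7.2), and set $t=C_1(2+\kappa)$. Define

$$\zeta_i=\frac1d\sum_jA_{ij}\min(\delta_j^{(i)},t),\qquad w=\frac1dA(\delta-t)_+ .$$

We have $\delta_j\le\min(\delta_j^{(i)},t)+\|Y_j-Y_j^{(i)}\|+(\delta_j-t)_+$ and $\|A_i\|/d\le\|E\|_2+C/\sqrt N\le C\eta$. Cauchy–Schwarz and (7.5) give $u_i\le\zeta_i+C\eta b_i+w_i$. Absorbing the term $C\eta u_i$ yields

$$(u_i-\epsilon)_+\le2(\zeta_i-\epsilon/4)_++2w_i+C\eta f_i. \tag{7.6}$$

The vector $v=(\delta-t)_+$ has at most $C\eta^2N$ non-zero entries. Therefore

$$\|w\|\le\|E\|_2\|v\|+C\|v\|_1/\sqrt N\le C\eta\|v\| .$$

By (7.4), $v_i\le C_1\{f_i+(u_i-\epsilon)_+\}$. Substituting in (7.6) and absorbing once more,

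$$\|(u-\epsilon)_+\|\le4\|(\zeta-\epsilon/4)_+\|+\|f\|. \tag{7.7}$$

*Step 4: uniformity.* Apply (7.1) conditionally on $\delta^{(i)}$, with $\bar a\le C\eta\to0$ and a large fixed $\beta$. For every fixed $R'$ and large $N$, this gives $\mathbb E(\zeta_i-\epsilon/4)_+^2\le e^{-R'd}$, uniformly in $i$ and $\vartheta$.

Choose an $e^{-Rd}$-net of $\mathcal P$ with at most $Ce^{3K^2Rd}$ points, and take $R'=(3K^2+3)R$. By Markov's inequality, (7.2) and (7.7), w.h.p.

$$\|f\|+\|(u-\epsilon)_+\|\le C\sqrt Ne^{-Rd} \tag{7.8}$$

at all points of the net. By (7.3) and the contraction property, $Y$ is $C\sqrt N$-Lipschitz in $\vartheta$. The same holds for $\bar Y$, and hence for $u$, because $\|A\|_2\le Cd$. So (7.8) holds on all of $\mathcal P$.

Return to the stationary point $H$, and let $y_i=(AY)_i/(d\theta_i)$. Then

$$H_i/\alpha_i=\Psi_G(y_i),\qquad\Gamma_i/\alpha_i=G\Psi_G(y_i)-y_i .$$

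Since $(A\bar Y)_i=d\theta_iG_WW^{-1}x_i$, we have $\|y_i-G_WW^{-1}x_i\|\le u_i$. By (7.3), $\rho_i\le Cu_i+C\eta(\kappa+f_i)$. The lemma follows from (7.8), applied with $\epsilon/(2C)$ in place of $\epsilon$. ∎

### 7.5 Proof of Lemma 5

We apply Lemma 4 with $\mathcal C=\mathbb R^K$ and $H=X(W)$, so that $\rho_i=\|X(W)_i/\alpha_i-W^{-1}x_i\|$.

(i) Choose $J_1\in(J,\Lambda(W))$, with $J_1>\tau$ if $\Lambda(W)>\tau$. For small $\gamma$, the set $F=\{x\ge0:\min_j(W^{-1}x)_j\le2\gamma\}$ satisfies $\min_k\inf_FI_k>J_1$. Moreover,

$$\|(X(W)_i)_-\|/\alpha_i\le C(1+\|x_i\|)1\{x_i\in F\}+C(\rho_i-\gamma)_+ .$$

Lemmas 3(i) and 4 give $\nu(W)\le Ce^{-dJ_1}\le e^{-dJ}$. If $J_1>\tau$, then $Ne^{-dJ_1}\to0$. The same lemmas then show that no profile lies in $F$ and that every $\rho_i\le2\gamma$. Hence $X(W)\ge0$.

(ii) Fix $J_1\in(J,J')$ and $W_0$ with $\Lambda(W_0)\le J$. By Lemma 2(ii), there are $k,j$, $\gamma>0$ and $x>0$ with $I_k(x)<J_1$, such that $(W^{-1}x')_j\le-3\gamma$ for all $x'$ near $x$ and all $W$ near $W_0$.

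By Lemma 3(ii), at least $Ne^{-dJ_1}$ profiles lie in this neighborhood of $x$. By Lemma 4, at most $\gamma^{-2}Ne^{-dJ'}$ of these nodes have $\rho_i>2\gamma$. Each of the others contributes at least $c\gamma^2/N$ to $\nu(W)$. So $\nu(W)\ge e^{-dJ'}$ throughout a neighborhood of $W_0$. Finitely many such neighborhoods cover the compact set $\{\Lambda\le J\}$. ∎

### 7.6 Proof of Theorem 1

We begin with a consequence of Lemma 1. If $H\ge0$ and $g(H)=o(1)$, then $\|H-\bar H(W_H)\|_F=o(1)$, and so $(W_H)_-=o(1)$. By compactness there is $W\in\mathcal W$ with

$$\|W-W_H\|_F+\|H-\bar H(W)\|_F=o(1). \tag{7.9}$$

The bound in (7.9) is deterministic if the bound on $g(H)$ is.

Let $W^*>0$ maximize $\Lambda$. Comparing $\hat H$ with $X(W^*)_+$ gives, for all minimizers at once,

$$c\,\nu(W_{\hat H})\le c\|\hat H-X(W_{\hat H})\|_F^2\le g(\hat H)\le C\nu(W^*)\le C\eta^2. \tag{7.10}$$

If $\tau=0$, part (i) follows from (7.9). Otherwise fix $0<J<J'<J''<\min(\tau,\Lambda^*)$. Lemma 5(i) and (7.10) give $\nu(W_{\hat H})\le Ce^{-dJ''}<e^{-dJ'}$. Lemma 5(ii) then forces $\Lambda(W_{\hat H})>J$. Since $J$ is arbitrary and $\Lambda$ is continuous on a compact set, (i) follows.

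If $\Lambda(W)>\tau$, Lemma 5(i) gives $X(W)\ge0$ w.h.p. As $g(X(W))=0$ and $g\ge0$, this matrix is a global minimizer. Lemma 1 then shows that every minimizer equals $X(W_{\hat H})$. This proves (ii).

For (iii), the upper bound on $g(\hat H)$ follows from (7.10) and Lemma 5(i). The lower bound follows from (7.10) and Lemma 5(ii) with $J=\Lambda^*$. ∎

### 7.7 Proof of Theorem 2

(i) Call $x_2/x_1$ the slope of $x$, and let $\beta=\sqrt{B_{22}/B_{11}}$. The slopes of $B_1$ and $B_2$ are $\mu_1=\beta\cos\omega$ and $\mu_2=\beta/\cos\omega>\mu_1$. The columns of $W(\phi)$ have slopes

$$\ell_1=\mu_1-\beta\sin\omega\tan\phi,\qquad\ell_2=\mu_1+\beta\sin\omega\cot\phi .$$

As $\phi$ increases over its range, $\ell_1$ decreases from $\mu_1$ to $0$, and $\ell_2$ decreases from $\infty$ to $\mu_2$.

By (3.2), the minimum of $I_k$ on the ray of slope $\ell$ is $\Upsilon_k(\ell)=m_k(1-e^{-D_k(\ell)})$, where $D_k(\ell)$ is the divergence appearing there. Differentiating it gives

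$$D_k(\ell)=\int_{\mu_k}^\ell\frac{\pi_1\pi_2\log(y/\mu_k)}{(\pi_1+\pi_2y)^2}\,dy .$$

So $\Upsilon_k$ increases strictly as $\ell$ moves away from $\mu_k$. The integrand is smaller in absolute value at $\mu_k+y$ than at $\mu_k-y$. Hence

$$\Upsilon_k(\mu_k+y)<\Upsilon_k(\mu_k-y),\qquad0<y\le\mu_k. \tag{7.11}$$

For non-zero $x\ge0$, the condition $(W^{-1}x)_2\le0$ says that the slope is at most $\ell_1$. The condition $(W^{-1}x)_1\le0$ says that it is at least $\ell_2$. Thus $\Lambda_2=\min_k\Upsilon_k(\ell_1)$ increases strictly from zero, and $\Lambda_1=\min_k\Upsilon_k(\ell_2)$ decreases strictly to zero. They cross at a single point $\phi^*$, which is the unique maximizer.

If $\phi\ge45^\circ$, then $\ell_1+\ell_2\le2\mu_1$. So $0\le\ell_2-\mu_k\le\mu_k-\ell_1$ for both $k$, with the last quantity positive. By (7.11), $\Lambda_1<\Lambda_2$ at such a $\phi$. Therefore $\phi^*<45^\circ$. Exchanging both the communities and the columns gives $\phi^*+\omega>45^\circ$.

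(ii) By this monotonicity, $\tau_c$ is the maximum of $\Lambda$ over the non-separating factors, when there are any. By (i), $\tau_c<\Lambda^*$. Under either hypothesis, the compact set $\mathcal W_\tau$ contains only separating factors. Now apply Theorem 1(i) and (2.2).

(iii) Here $45^\circ$ and $45^\circ-\omega$ are interior points of the range of $\phi$, so $\tau_c>0$. Moving slightly beyond one of them gives a factor with $\Lambda>\tau$ whose two rows have strict maxima in the same column. Apply Theorem 1(ii), Lemma 1 and (2.2).

(iv) Attach to each such $H$ a matrix $W\in\mathcal W$ as in (7.9). By compactness, it suffices to show that each $W_0\in\mathcal W\setminus\mathcal W_\tau$ has a neighborhood that w.h.p. contains none of these $W$.

Since $W_0$ is not a maximizer, $\Lambda_1(W_0)\ne\Lambda_2(W_0)$. After swapping columns if necessary, choose

$$\Lambda_2(W_0)<J<J'<\min(\Lambda_1(W_0),\tau).$$

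Stationarity gives $\Gamma\ge0$ and $H_{ij}\Gamma_{ij}=0$. The matrix $H^T\Gamma=(H^TH)^2-H^TTH$ is symmetric, so

$$\sum_iH_{i1}\Gamma_{i2}=\sum_iH_{i2}\Gamma_{i1}. \tag{7.12}$$

We show that the two sides have different exponential orders.

Let $x\ge0$, $\xi=W^{-1}x$ and $G=G_W$. Then $G\xi=W^T\Sigma\Pi x\ge0$. On the face $h_2=0$, the objective defining $p_W(x)$ is minimized at $h=((G\xi)_1/G_{11},0)^T$. At that point $(G(h-\xi))_2=-\xi_2\det G/G_{11}$. Hence $p_W(x)_2=0$ if and only if $\xi_2\le0$, and similarly for the first coordinate. Also $p_W(x)_1>0$ and $q_W(x)_2>0$ when $x>0$ and $\xi_2<0$.

Lemma 2(ii) gives $k$ and $x>0$ with $I_k(x)<J$ and $(W_0^{-1}x)_j<0$. Here $j=2$, because $J<\Lambda_1(W_0)$. By continuity, $p_W(x')_1$ and $q_W(x')_2$ are bounded away from zero for $(W,x')$ near $(W_0,x)$. Lemmas 3(ii) and 4 now show that the left side of (7.12) is at least $ce^{-dJ}$.

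For the right side, consider the closed sets

$$F_\gamma=\{x\ge0:\ p_W(x)_1\le2\gamma\text{ for some }W\in\mathcal W\text{ with }\|W-W_0\|_F\le\gamma\}.$$

They decrease to $\{x\ge0:(W_0^{-1}x)_1\le0\}$, so $\min_k\inf_{F_\gamma}I_k>J'$ for small $\gamma$. Suppose $\|W-W_0\|_F\le\gamma$. A non-zero term on the right has $H_{i1}=0$, so either $x_i\in F_\gamma$ or $\rho_i>2\gamma$. Each term is at most $C(\|x_i\|+\rho_i)^2/N$, and $\|x_i\|\le C(\kappa+f_i)$. The right side is therefore at most

$$\frac CN\sum_i\Big[(1+\|x_i\|)^21\{x_i\in F_\gamma\}+(\rho_i-\gamma)_+^2+f_i^2\Big]\le Ce^{-dJ'}$$

w.h.p., by Lemma 3(i), Lemma 4 and (7.2). This contradicts (7.12). ∎

### 7.8 Proof of Theorem 3

(i) Write $\psi=\min_k\psi_k$, which is invariant under positive scaling. If $v$ has a negative entry, (3.1) gives $K\psi(v)=\max_{t\ge0}F_v(t)$, where

$$F_v(t)=b\sum_l(1-e^{-tv_l})+(a-b)(1-e^{-t\min_lv_l}).$$

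Put $u^*=e_1-\mathbf 1/K$ and $v^*=u^*+\sqrt\lambda\,\mathbf 1/K$. Then $v^*$ is a positive multiple of $B^{-1/2}e_1$, so $\Lambda(B^{1/2})=\psi(v^*)>0$.

Let $W=B^{1/2}O>0$ with $O$ orthogonal. The means $\bar o_j$ of the columns $o_j$ of $O$ are positive and satisfy $\sum_j\bar o_j^2=1/K$. We claim that

$$\bar o_j\le1/K\ \text{ and }\ o_j\notin\{e_1,\dots,e_K\}\quad\Longrightarrow\quad\Lambda_j(W)<\psi(v^*). \tag{7.13}$$

The vector $W^{-T}e_j$ is a positive multiple of $\sqrt\lambda\,\bar o_j\mathbf 1+(o_j-\bar o_j\mathbf 1)$, and $\|o_j-\bar o_j\mathbf 1\|^2\ge1-1/K$. Rescale it to $v=\bar v\mathbf 1+u$, where

$$\mathbf 1^Tu=0,\qquad\|u\|^2=1-1/K,\qquad\bar v\le\sqrt\lambda/K .$$

Equality holds in the last relation only if $\bar o_j=1/K$.

If $\min_lu_l\ge-1/K$, then $u+\mathbf 1/K$ is a probability vector of Euclidean norm one, hence a coordinate vector. Under the hypothesis of (7.13), it follows that $\min_lv_l<\min_lv_l^*<0$.

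Next we use the classical interpolation argument for moment problems. By Cauchy–Schwarz, $u_l=u^T(e_l-\mathbf 1/K)\le1-1/K$. Fix $t>0$. Let $Q$ be the quadratic that is tangent to $e^{-ty}$ at $y=-1/K$ and agrees with it at $y=1-1/K$. The third derivative of $e^{-ty}$ is negative, so the Hermite remainder formula gives $e^{-ty}\ge Q(y)$ for $y\le1-1/K$. Since $u$ and $u^*$ have the same sum and the same norm,

$$\sum_le^{-tu_l}\ge\sum_lQ(u_l)=\sum_lQ(u_l^*)=\sum_le^{-tu_l^*}.$$

Together with $\bar v\le\sqrt\lambda/K$, these bounds give $F_v(t)<F_{v^*}(t)$ for all $t>0$. The maximum of $F_v$ is attained, and $F_v(0)=0<K\psi(v^*)$. This proves (7.13).

If $\Lambda(W)\ge\psi(v^*)$, then (7.13) forces $\bar o_j\ge1/K$ for all $j$. So all the means equal $1/K$, and (7.13) makes $O$ a permutation matrix.

Finally, $v^{*T}x\le0$ means $x_1\le\frac{1-\sqrt\lambda}K\mathbf 1^Tx$. The minimum over $k$ is attained at $k\ne1$, where $(\Pi B_k/m)_1=(1-\lambda)/K$. Equation (3.2) and the chain rule for KL give the formula for $\Lambda^*$.

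(ii) By Theorem 1(i), w.h.p. all minimizers lie within a deterministic $o(1)$ of $\bar H(W)$ with $W=B^{1/2}$, after permuting columns. So Lemma 4 applies. Here $G_W$ is a multiple of $B$. Thus $h=p_W(x)$ satisfies $Bh\ge Wx$, with equality wherever $h_l>0$.

Suppose $x\ge0$ and $x_k\ge x_l+\gamma$ for all $l\ne k$. If $l\neq k$ and $h_l>0$, then

$$(a-b)(h_k-h_l)=(Bh)_k-(Bh)_l\ge(Wx)_k-(Wx)_l\ge\sqrt{a-b}\,\gamma .$$

So $h_k$ is the largest entry, and $Km\,h_k\ge(Bh)_k\ge(Wx)_k\ge\sqrt{a-b}\,\gamma$. In all cases $h_k-h_l\ge c\gamma$ for $l\ne k$.

A mis-clustered node $i$ of community $k$ therefore has either $\rho_i\ge c\gamma/2$ or $x_{ik}\le x_{il}+\gamma$ for some $l\ne k$. As $\gamma\to0$, the infimum of $I_k$ over the latter set tends to

$$\psi_k(e_k-e_l)=\frac1K\max_{t\ge0}\{a(1-e^{-t})+b(1-e^t)\}=I^* .$$

Lemmas 3(i) and 4 give the bound on $r(\hat H)$. If $\tau<J<I^*$, then $Ne^{-dJ}\to0$, so no node is mis-clustered.

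(iii) Let $W_0$ be the lower triangular Cholesky factor of $B$. Its entries on and below the diagonal are positive, because each Schur complement again has the form (4.1). In every row after the first, the first entry has square $b^2/a$. The other entries have squares summing to $a-b^2/a<b^2/a$. So every row has its strict maximum in column one.

Let $V$ be skew-symmetric with positive entries above the diagonal. Then $(W_0V)_{kj}>0$ for $j>k$. For small $t>0$, the factor $W=W_0e^{tV}$ is positive and keeps its row maxima in column one. Take $\tau_0=\Lambda(W)$, and apply Theorem 1(ii), Lemma 1 and (2.2). ∎

### 7.9 Proof of Theorem 4

Rescaling $B$ only rescales $W$ and $\Lambda$, so take $B=\mathbf 1\mathbf 1^T+\epsilon I$. Let

$$P=I-\mathbf 1\mathbf 1^T/3,\qquad Q(u)=u^T\Pi^{-1}u,\qquad Q_0=\operatorname{tr}(P\Pi^{-1}P).$$

For an orthogonal matrix $O$ with columns $o_j$, put $c_j=\mathbf 1^To_j/\sqrt3$ and $u_j=Po_j$. Then $\sum_jc_j^2=1$ and $\sum_jQ(u_j)=Q_0$.

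Suppose $\epsilon\to0$ and $O_\epsilon\to O$, with all $c_j>0$ and $u_j\ne0$. Let $v$ be column $j$ of $B^{-1/2}O_\epsilon$. Then $\sqrt\epsilon\,v\to u_j$ and $Bv\to c_j\mathbf 1$. Substituting $t=\epsilon y$ in (3.1) and expanding,

$$\frac1\epsilon\sum_l\pi_lB_{kl}\big(1-e^{-\epsilon yv_l/\pi_l}\big)\to yc_j-\tfrac12y^2Q(u_j),$$

locally uniformly in $y$. These functions are concave and the limit has a unique maximizer, so their maxima converge. Hence

$$\frac{\Lambda(B^{1/2}O_\epsilon)}\epsilon\to\min_j\frac{c_j^2}{2Q(u_j)}. \tag{7.14}$$

The symmetric matrix $\mathbf 1\mathbf 1^T/3-P\Pi^{-1}P/Q_0$ has trace zero, so it has zero diagonal in some orthonormal basis. In that basis $c_j^2=Q(u_j)/Q_0$. Neither $c_j$ nor $u_j$ vanishes, since $c_j^2+\|u_j\|^2=1$, and we may choose signs so that $c_j>0$. By (7.14),

$$\liminf_{\epsilon\to0}\Lambda^*/\epsilon\ge1/(2Q_0). \tag{7.15}$$

Suppose that, along some sequence $\epsilon\to0$, there are maximizers $W_\epsilon=B^{1/2}O_\epsilon$ in which every column contains a row maximum. Pass to a subsequence with $O_\epsilon\to O$. Every row of $W_\epsilon$ tends to $(c_1,c_2,c_3)$, so all $c_j=1/\sqrt3$. By (7.14) and (7.15), $Q(u_j)\le Q_0/3$ for each $j$. These three numbers sum to $Q_0$, so equality holds for all $j$.

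Now $\|u_j\|^2=2/3$ and $u_i^Tu_j=-1/3$ for $i\ne j$. The quadratic form $Q(u)-Q_0\|u\|^2/2$ thus vanishes on three distinct lines of the plane $\mathbf 1^\perp$, and hence on the whole plane. Evaluating it at $e_k-e_l$ gives $1/\pi_k+1/\pi_l=Q_0$ for all $k\ne l$. So $\pi$ is uniform, which is a contradiction. This proves the first assertion.

For fixed $\epsilon<\epsilon_0$, the maximizers form a compact set. Each therefore has a column that lies below the row maxima by a uniform margin. By Theorem 1(i) and (2.2), w.h.p. every minimizer has a cluster with $o(N)$ nodes. Whichever community is matched to that cluster, all but $o(N)$ of its nodes are mis-clustered. ∎

## References

[1] Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

[2] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

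[3] Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 56. Numbering as in arXiv:1704.02945.

[4] Chung, F. and Radcliffe, M. (2011). On the spectra of general random graphs. *Electron. J. Combin.* 18.

[5] Dache, A., Vandaele, A. and Gillis, N. (2026). Matrix factorization framework for community detection under the degree-corrected block model. arXiv:2601.06262.

[6] Ding, C., He, X. and Simon, H. D. (2005). On the equivalence of nonnegative matrix factorization and spectral clustering. *SDM*.

[7] Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.

[8] Huang, K., Sidiropoulos, N. D. and Swami, A. (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62.

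[9] Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

[10] Kuang, D., Ding, C. and Park, H. (2012). Symmetric nonnegative matrix factorization for graph clustering. *SDM*.

[11] Laurberg, H., Christensen, M. G., Plumbley, M. D., Hansen, L. K. and Jensen, S. H. (2008). Theorems on positive data: on the uniqueness of NMF. *Comput. Intell. Neurosci.*

[12] Mao, X., Sarkar, P. and Chakrabarti, D. (2017). On mixed memberships and symmetric nonnegative matrix factorizations. *ICML*.

[13] Paul, S. and Chen, Y. (2016). Orthogonal symmetric non-negative matrix factorization under the stochastic block model. arXiv:1605.05349. Revised version in *Statist. Sinica* 35 (2025), 1811–1834. Our remarks on SNMF refer to the 2016 version.

[14] Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* 39.

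[15] Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*. Numbering as in arXiv:1507.03566.

[16] Villain, J., Bidaux, R., Carton, J.-P. and Conte, R. (1980). Order as an effect of disorder. *J. Physique* 41.

[17] Wang, F., Li, T., Wang, X., Zhu, S. and Ding, C. (2011). Community discovery using nonnegative matrix factorization. *Data Min. Knowl. Discov.* 22.

[18] Zhang, A. Y. (2023). Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

[19] Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.
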